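# THE FIRST DECAY RATE MUST GROW: AN EXPONENTIAL SEPARATION FOR ADAM ON RELU OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adam has two decay rates, and its convergence theory mostly concerns the second. On smooth or convex problems, the first rate can be sent to zero without harming the standard guarantees, as the recent AdamE schedule does. We show that on nonsmooth nonconvex objectives the first rate decides between polynomial and exponential worst-case complexity. We work in a class that contains every ReLU network loss on a bounded parameter set, with gradients computed by backpropagation. If the first rate stays away from one, then every schedule of step sizes and second rates needs $\exp(\Omega(1/\delta))$ steps to guarantee $\delta$-stationarity. This is tight: with step size $\lambda/\sqrt t$, AdamE and stochastic subgradient descent both have worst-case rate $\Theta(1/\log T)$. Replacing AdamE's first rate by $1-1/\sqrt t$, and changing nothing else, gives the dimension-free rate $\tilde O(T^{-1/4})$, whose exponent is optimal even for smooth objectives. No random scaling, smoothing, clipping or line search is used.

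## 1 INTRODUCTION

Adam (Kingma & Ba, 2014) divides a moving average of gradients by the square root of a moving average of their squares. Since Reddi et al. (2018) showed that it can fail, much effort has gone into scheduling the decay rate of the second average. AdamE (Anonymous, 2027) schedules both rates in closed form. It is Algorithm 1 with
$$\alpha_t=\frac{t}{1+t^2},\qquad \beta_t=1-\frac{t}{1+t^2},$$
and it is analyzed with $\lambda_t=\lambda/\sqrt t$. Its momentum therefore vanishes. Its authors nevertheless obtain an $O(\log T/\sqrt T)$ bound on the mean squared gradient of smooth objectives.

**Algorithm 1** Adam with scheduled decay rates (operations are coordinatewise)

> **Input:** $\theta_0\in\mathbb R^n$, $\varepsilon>0$, and predetermined $\lambda_t>0$, $\alpha_t\in[0,1)$, $\beta_t\in[0,1]$. Set $d_0=s_0=0$.
> **for** $t=1,2,\dots$ **do**
> $\quad$ draw a stochastic gradient $g_t$ at $\theta_{t-1}$
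> $\quad d_t=\alpha_td_{t-1}+(1-\alpha_t)g_t$
> $\quad s_t=\beta_ts_{t-1}+(1-\beta_t)g_t^2$
> $\quad \theta_t=\theta_{t-1}-\lambda_t\,d_t/(\sqrt{s_t}+\varepsilon)$
> **end for**

The choice $\beta_t\equiv1$ gives SGD with momentum. Adding $\alpha_t\equiv0$ gives stochastic subgradient descent.

Many networks trained with these methods contain ReLU or max-pooling units, so their losses are neither smooth nor weakly convex. This raises the question: *does the first decay rate matter once the objective has kinks?* We answer it with matching upper and lower bounds.

Our contributions are:

- **A class of objectives that covers backpropagation.** The linearization error of any ReLU network is controlled by the increments of one bounded vector field (Lemma 1). Along a trajectory, the total error is then governed by how much the steps *change*, which is what momentum limits (Lemma 2).
- **The optimal rate with growing momentum.** With $\alpha_t=1-1/\sqrt t$, unmodified Adam has rate $\tilde O(T^{-1/4})$ for every second schedule with $\beta_t\ge\alpha_t^2$, including AdamE's (Theorem 1). A polynomial rate also holds when $\varepsilon$ is negligible (Theorem 2).
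- **The exact rate with bounded momentum.** If $\alpha_t\le1-a$, no schedule can guarantee stationarity better than order $a/\log T$ (Theorem 3). On the hard instance the loss does not decrease at all for $T$ steps, although every stationary point is a global minimizer. An $O(1/\log T)$ upper bound matches this for AdamE, for SGD, and for constant momentum (Theorem 4).

## 2 RELATED WORK

**Decay rates on smooth and convex problems.** Zou et al. (2019) and Zhang et al. (2026) give conditions on the second rate under which Adam converges on smooth objectives. Alacaoglu et al. (2020) show that constant and vanishing first rates give the same order of regret for AMSGrad and AdamNC. On weakly convex objectives, SGD has rate $T^{-1/4}$ both without momentum (Davis & Drusvyatskiy, 2019) and with it (Mai & Johansson, 2020). We take the coupling $\lambda_t\propto1-\alpha_t$ from the latter work.

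**Asymptotic guarantees for nonsmooth networks.** Davis et al. (2020) and Bolte & Pauwels (2021) prove asymptotic convergence of SGD on such losses. Xiao et al. (2024) do so for Adam when both decay rates are tied to the step size. These results give no rate. Daniilidis & Drusvyatskiy (2020) show that subgradient dynamics can fail on pathological Lipschitz functions. Our hard instances are differences of two convex functions with bounded slopes, a class on which the method does converge.

**Finite-time guarantees for Lipschitz objectives.** Zhang et al. (2020) began the complexity study of the stationarity notion of Goldstein (1977), and Cutkosky et al. (2023) found the optimal stochastic rate. Their approach extends to SGD with momentum (Zhang & Cutkosky, 2024), clipped Adam (Ahn & Cutkosky, 2024), and unclipped Adam (Liu, 2026). These methods randomize the step length or the query point. Our estimate (4) below is a version of their discounted-regret calculation.

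For general Lipschitz functions, dimension-free rates require randomization (Jordan et al., 2023). Known deterministic alternatives smooth the architecture (Jordan et al., 2023) or use a line search whose cost depends on a nonconvexity modulus (Kong & Lewis, 2024). We analyze the plain update. To our knowledge, both its dimension-free rates on general ReLU losses and the exponential gap between them are new.

## 3 THEORETICAL ANALYSIS

### 3.1 PRELIMINARIES

Norms are Euclidean unless marked otherwise. We assume that the iterates remain in a set $\Theta\subseteq\mathbb R^n$, possibly all of $\mathbb R^n$, and that $f(\theta_0)-\inf_\Theta f\le F$. Write $\mathbb E_{t-1}$ for expectation given the first $t-1$ steps. We make two further assumptions.

**(A1)** There is a map $\bar g:\Theta\to\mathbb R^n$ with $\|\bar g\|\le G$ such that $\mathbb E_{t-1}g_t=\bar g(\theta_{t-1})$ and $\mathbb E_{t-1}\|g_t\|^2\le G^2$.

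**(A2)** There is a map $p:\Theta\to\mathbb R^n$ with $\|p\|\le\kappa$ such that, for all $x,y\in\Theta$,
$$f(x)-f(y)\le\langle\bar g(x),x-y\rangle+\langle p(x)-p(y),x-y\rangle+\tfrac L2\|x-y\|^2.$$

The algorithm has no access to $p$. Smooth and weakly convex functions satisfy (A2) with $p=0$. If $f=\Phi-\Psi$ with $\Phi,\Psi$ convex and $\Psi$ being $\kappa$-Lipschitz, then (A2) holds with $L=0$ for $\bar g=q-p$, for any selections $q\in\partial\Phi$ and $p\in\partial\Psi$. This follows from the subgradient inequalities for $\Phi$ at $x$ and for $\Psi$ at $y$.

The main example is a *network*: a finite sequence of functions of $\theta$, each of which is a coordinate of $\theta$, a $C^2$ function of earlier members, or the ReLU of an earlier member. This covers convolutions, max-pooling, attention, stabilized normalization layers, and the usual losses. Let $Dh$ be the gradient of a member $h$ computed by the formal chain rule, with $\mathrm{ReLU}'(0)$ set to any fixed value in $[0,1]$.

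**Lemma 1** (Control of backpropagation)**.** *For every member $h$ of a network and every compact $\Theta$, there is a bounded map $p$ such that*
$$|h(x)-h(y)-\langle Dh(x),x-y\rangle|\le\langle p(x)-p(y),x-y\rangle\qquad(x,y\in\Theta).$$

Averaging over a finite data set shows that minibatch backpropagation satisfies (A1) and (A2) on every compact $\Theta$. Lemma 1 adapts the control functions of Veselý & Zajíček (1989) to the gradients that backpropagation returns. It is proved in Appendix A.

We measure stationarity by
$$S(\theta)=\inf_{r\ge0}\Big\{r+\operatorname{dist}\big(0,\operatorname{conv}\{\bar g(x):x\in\Theta,\ \|x-\theta\|\le r\}\big)\Big\},\qquad \mathcal S_T=\frac1T\sum_{t=T}^{2T-1}\mathbb E\,S(\theta_t).$$
If $\bar g$ selects Clarke subgradients, then $S(\theta)<\delta$ implies that $\theta$ is $(\delta,\delta)$-stationary in Goldstein's sense. For backpropagation it gives the corresponding notion for the computed gradient field. If $f$ is $L$-smooth and $\bar g=\nabla f$, then $\|\nabla f(\theta)\|\le\max\{1,L\}\,S(\theta)$.

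### 3.2 ANALYSIS OF THE FIRST DECAY RATE

Put
$$a_t=1-\alpha_t,\quad H_t=\sqrt{s_t}+\varepsilon,\quad u_t=d_t/H_t,\quad E_t=\langle d_t,u_t\rangle,\quad \Delta_t=\theta_t-\theta_{t-1},\quad\Delta_0=0.$$

**Lemma 2** (Descent up to changes of the step)**.** *Assume (A1), (A2), $\lambda_t=\lambda a_t$ and $\beta_t\ge\alpha_t^2$. Then for every $N$,*
$$\frac\lambda2\sum_{t=1}^Na_t\,\mathbb EE_{t-1}\le F+\mathbb E\sum_{t=1}^N\Big[(\|g_t\|+G+2\kappa)\|\Delta_t-\Delta_{t-1}\|+\frac L2\|\Delta_t\|^2\Big].\tag{1}$$

*Proof.* Apply (A2) with $x=\theta_t$ and $y=\theta_{t-1}$, and sum over $t\le N$. The left side is at least $-F$. With $p_t=p(\theta_t)$, summation by parts gives
$$\sum_t\langle p_t-p_{t-1},\Delta_t\rangle=\sum_t\langle p_N-p_{t-1},\Delta_t-\Delta_{t-1}\rangle\le2\kappa\sum_t\|\Delta_t-\Delta_{t-1}\|.\tag{2}$$
By (A1) and $\|\Delta_N\|\le\sum_t\|\Delta_t-\Delta_{t-1}\|$,
$$\begin{aligned}\mathbb E\sum_t\langle\bar g(\theta_t),\Delta_t\rangle&=\mathbb E\langle\bar g(\theta_N),\Delta_N\rangle+\mathbb E\sum_t\langle g_t,\Delta_{t-1}\rangle\\&\le\mathbb E\sum_t\big[\langle g_t,\Delta_t\rangle+(\|g_t\|+G)\|\Delta_t-\Delta_{t-1}\|\big].\end{aligned}\tag{3}$$
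In each coordinate, $2a_tg_td_t=d_t^2-\alpha_t^2d_{t-1}^2+a_t^2g_t^2$ and $H_t\ge\sqrt{\beta_t}\,H_{t-1}\ge\alpha_tH_{t-1}$. Hence
$$\sum_t\langle g_t,\Delta_t\rangle\le-\frac\lambda2\sum_t(E_t-\alpha_tE_{t-1})\le-\frac\lambda2\sum_ta_tE_{t-1}.\tag{4}$$
Combining (2)–(4) proves (1). ∎

The kinks enter (1) only through the differences $\Delta_t-\Delta_{t-1}$. Without momentum these can be of order $\lambda_t$. Momentum reduces the direct contribution of each new gradient to order $\lambda_ta_t$.

## 4 CONVERGENCE ANALYSIS FOR GROWING MOMENTUM

**Theorem 1** (Optimal rate)**.** *Assume (A1) and (A2). Let $a_t$ be nonincreasing, $\lambda_t=\lambda a_t$, and $\alpha_t^2\le\beta_t\le1$. If $Ta_T\ge1$ and $a_{4T}\ge a_T/2$, then*
$$\mathcal S_T\le C\sqrt{\frac{1+\sum_{t\le4T}a_t^2}{Ta_T}},$$
*where $C$ is polynomially bounded in $F,G,\kappa,L,\lambda^{\pm1},\varepsilon^{\pm1}$ and is independent of $n$. In particular, the schedule*
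$$\alpha_t=1-\frac1{\sqrt t},\qquad\beta_t=1-\frac t{1+t^2},\qquad\lambda_t=\frac\lambda{\sqrt t}\tag{5}$$
*gives $\mathcal S_T=O(T^{-1/4}\sqrt{\log T})$ for every $\lambda>0$.*

Schedule (5) differs from AdamE only in its first rate. It needs no horizon and adds no hyperparameter. If the horizon is known, the constant choice $a_t=T^{-1/2}$ removes the logarithm.

The exponent cannot be improved. Our class contains the smooth Lipschitz objectives with bounded gradient second moment. On these, any stochastic first-order method needs $\Omega(\delta^{-4})$ queries in high dimension to find a gradient of norm $\delta$ (Arjevani et al., 2023; see Cutkosky et al., 2023, for the Lipschitz form).

The next result removes the polynomial dependence on $1/\varepsilon$, at the price of a smaller exponent and a dimension factor.

**Theorem 2** (Negligible stabilizer)**.** *Assume (A1), (A2), $\|g_t\|\le G$ and $\varepsilon\le G$. Use fixed rates $\frac12\le\alpha\le\beta<1$ and the step $\lambda a$, where $a=1-\alpha$ and $\lambda\le1$. If $(1-\beta)T\ge\max\{1,\log(1+G^2/\varepsilon^2)\}$, then*
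$$\mathcal S_T\le C\Big(\lambda\sqrt n+\sqrt{na}+\frac1{\sqrt{\lambda aT}}\Big),$$
*where $C$ depends only on $F,G,\kappa,L$. For $\lambda=T^{-1/5}$ and $a=T^{-2/5}$, this is $O(\sqrt n\,T^{-1/5})$.*

Complete proofs of Theorems 1 and 2 are in Appendix B.

## 5 CONVERGENCE ANALYSIS FOR BOUNDED MOMENTUM

**Theorem 3** (Lower bound for every schedule)**.** *Fix $T\ge2$, $a\in(0,1]$, $\varepsilon>0$, and any schedules with $\lambda_t>0$, $\beta_t\in[0,1]$ and $\alpha_t\le1-a$ for $t\le T$. Let $J=1+\lceil\log_2T\rceil$ and $\delta=a/(120J)$. There are a starting point and a 1-Lipschitz function $f$, a difference of two maxima of affine functions, with the following properties.*

1. *(A1) and (A2) hold on $\mathbb R^n$ with no noise, $F=G=\kappa=1$ and $L=0$.*
2. *Every Clarke subgradient outside the set of global minimizers has norm at least $\delta$.*
3. *For all $0\le t\le T$, $f$ is affine near the iterate $\theta_t$ of Algorithm 1, and*
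$$f(\theta_t)-\min f=1,\qquad S(\theta_t)\ge\delta.$$

*The same holds in dimension $n=3J$ if one takes instead $J=\lceil\log_2R\rceil$, where*
$$R=T\,\frac{\max_{t\le T}\lambda_t}{\min_{t\le T}\lambda_t}\,\min\big\{1+\varepsilon^{-1},(1-\beta_1)^{-1/2}\big\}.$$

The theorem has three consequences. *First*, a guarantee of order $T^{-c}$ requires $\min_{t\le T}(1-\alpha_t)=O(T^{-c}\log T)$. No tuning of the other two schedules can replace this. *Second*, for AdamE one has $a=\frac12$, and the failure occurs in dimension $O(\log T)$ for every $\varepsilon$. *Third*, the gap concerns the loss itself. On this instance, $S(\theta)<\delta$ forces $f(\theta)-\min f<\delta$. By Theorem 1, schedule (5) therefore reaches a $\delta$-optimal point within $\tilde O(\log^4T)$ steps, while AdamE makes no progress for $T$ steps.

The logarithm in Theorem 3 is the correct order.

**Theorem 4** (Matching upper bound)**.** *Assume (A1), (A2) and $\|g_t\|\le G$. Let $\lambda_t=\lambda/\sqrt t$ and $1-\beta_t\le1/t$, and let $\alpha_t$ be monotone with $\alpha_t\le1-a$ for some $a>0$. Then for all $T\ge2$,*
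$$\mathcal S_T\le\frac C{\log T},$$
*where $C$ depends only on $F,G,\kappa,L,\lambda,\varepsilon,a$.*

Apply Theorem 3 with horizon $2T$. Together with Theorem 4, it shows that the worst-case value of $\mathcal S_T$ over problems with $F,G,\kappa,L\le1$ and $\|g_t\|\le1$ is $\Theta(1/\log T)$. This holds for AdamE, for stochastic subgradient descent, and for SGD with any constant momentum, each with step $\lambda/\sqrt t$. Complete proofs of Theorems 3 and 4 are in Appendices C and D.

## 6 CONCLUSION

On a class containing all ReLU network losses over bounded parameter sets, Adam's first decay rate determines its worst-case complexity. Bounded momentum costs $\exp(\Theta(1/\delta))$ steps, while the closed-form rate $1-1/\sqrt t$ costs $\tilde O(\delta^{-4})$.

The results have limits. The upper bounds assume that the iterates stay where (A1) and (A2) hold, and the constant $\kappa$ from Lemma 1 can grow exponentially with depth. The hard instance depends on the horizon and the schedule and has order $T$ affine pieces, so a particular network may be much easier. Whether standard architectures on natural data show the same gap remains open.

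## APPENDIX A: PROOF OF LEMMA 1

We use induction along the network. Every member is Lipschitz on $\Theta$ and has bounded $Dh$. Once a map $p_h$ has been constructed, write $M_h=\langle p_h(x)-p_h(y),x-y\rangle$. This quantity is nonnegative and symmetric in $x,y$. For a coordinate of $\theta$, take $p_h=0$.

**Smooth node.** Let $h=\sigma(h_1,\dots,h_k)$. On the compact image of $\Theta$, the first-order Taylor remainder of $\sigma$ is at most a constant times the squared distance. Let $c_i$ be the supremum of $|\partial_i\sigma|$ on that image. The linearization error of $h$ is then at most $C\|x-y\|^2+\sum_ic_iM_{h_i}$. Take $p_h(x)=Cx+\sum_ic_i\,p_{h_i}(x)$.

**ReLU node.** Let $h=\max\{w,0\}$. Then $Dh(x)=\chi_xDw(x)$, where $\chi_x\in[0,1]$ is a subgradient of ReLU at $w(x)$. Put $\zeta=w(x)-w(y)$. By induction, both $\langle Dw(x),x-y\rangle$ and $\langle Dw(y),x-y\rangle$ lie within $M_w$ of $\zeta$. By convexity of ReLU, $\chi_y\zeta\le h(x)-h(y)\le\chi_x\zeta$. Therefore
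$$|h(x)-h(y)-\langle Dh(x),x-y\rangle|\le(\chi_x-\chi_y)\zeta+M_w\le\langle Dh(x)-Dh(y),x-y\rangle+3M_w.$$
Take $p_h=Dh+3p_w$. ∎

## APPENDIX B: PROOFS OF THEOREMS 1 AND 2

**Lemma 3** (From momentum to stationarity)**.** *Under the hypotheses of Theorem 1,*
$$\mathcal S_T\le\frac1T\sum_{j=T}^{3T}\mathbb E\big(8\|d_j\|+2\lambda\|u_j\|\big)+3G\sqrt{a_T},\qquad\mathbb E\|d_j\|\le\sqrt{(G+\varepsilon)\,\mathbb EE_j}.$$

*Proof.* Let $m=\lceil1/a_T\rceil$, so that $m\le T$ and $ma_T\le2$. Fix $t\in[T,2T)$, and let sums run over $t<j\le t+m$. Then $\sum a_j\ge\frac12$, and every $\theta_{j-1}$ lies within $\lambda a_T\sum\|u_j\|$ of $\theta_t$. Hence
$$S(\theta_t)\le\lambda a_T\sum\|u_j\|+2\Big\|\sum a_j\bar g(\theta_{j-1})\Big\|.$$
The recursion for $d_j$ gives $\sum a_jg_j=d_{t+m}-d_t+\sum a_jd_{j-1}$. Orthogonality of martingale differences gives $\mathbb E\|\sum a_j(g_j-\bar g(\theta_{j-1}))\|\le G\sqrt{2a_T}$. Each index belongs to at most $m$ windows, so averaging over $t$ proves the first claim.

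For the second claim, use $\|d_j\|^2\le\|H_j\|_\infty E_j$, the bound $\mathbb E\|H_j\|_\infty\le\varepsilon+(\mathbb E\|s_j\|_1)^{1/2}\le\varepsilon+G$, and Cauchy–Schwarz. ∎

Both proofs below use the coordinatewise recursion
$$u_t=r_tu_{t-1}+a_t\,g_t/H_t,\qquad r_t=\alpha_tH_{t-1}/H_t\in[0,1].\tag{6}$$

**Proof of Theorem 1.** We have $1-\beta_t\le2a_t$ and $H_t-H_{t-1}\le\sqrt{1-\beta_t}\,|g_t|$. Thus
$$1-r_t=a_t+\alpha_t\frac{H_t-H_{t-1}}{H_t}\le a_t+\frac{\sqrt{2a_t}\,|g_t|}\varepsilon.$$
With $a_0=a_1$, recursion (6) gives
$$\frac{\|\Delta_t-\Delta_{t-1}\|}\lambda\le\frac{a_t^2\|g_t\|}\varepsilon+\Big(a_t^2+a_{t-1}-a_t+\frac{a_t\sqrt{2a_t}\,\|g_t\|}\varepsilon\Big)\|u_{t-1}\|.$$

Let $X_t=\|g_t\|+G+2\kappa$ and $B=2(G+\kappa)$. Then $\mathbb E_{t-1}X_t\le B$ and $\mathbb E_{t-1}X_t\|g_t\|\le BG$. Also $\mathbb E\|u_t\|^2\le G^2/\varepsilon^2$. Since $E_{t-1}\ge\varepsilon\|u_{t-1}\|^2$, Young's inequality gives
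$$\frac{BG\sqrt{2a_t}}\varepsilon\|u_{t-1}\|\le\frac{E_{t-1}}4+\frac{2a_tB^2G^2}{\varepsilon^3}.$$
Substitute these bounds into (1) with $N=4T$, and move the terms $E_{t-1}/4$ to the left:
$$\sum_{t\le4T}a_t\,\mathbb EE_{t-1}\le\frac{4F}\lambda+\frac{4BG}\varepsilon+\Big(\frac{8BG}\varepsilon+\frac{8B^2G^2}{\varepsilon^3}+\frac{2L\lambda G^2}{\varepsilon^2}\Big)\sum_{t\le4T}a_t^2.$$
The left side is at least $\frac{a_T}2\sum_{j=T}^{3T}\mathbb EE_j$. Now apply Lemma 3, the bound $\|u_j\|\le\|d_j\|/\varepsilon$, and Cauchy–Schwarz. The term $3G\sqrt{a_T}$ is absorbed because $\sum_{t\le4T}a_t^2\ge Ta_T^2$.

Schedule (5) meets the hypotheses, since $a_{4T}=a_T/2$ and $\beta_t\ge1-1/t\ge\alpha_t^2$. ∎

**Proof of Theorem 2.** Sums run over $t\le4T$. Let $e_t=g_t/H_t$. In each coordinate,
$$(1-\beta)e_t^2\le1-\frac{\beta(s_{t-1}+\varepsilon^2)}{s_t+\varepsilon^2}\le\log\frac{s_t+\varepsilon^2}{\beta(s_{t-1}+\varepsilon^2)}.$$
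Since $\log(1/\beta)\le2(1-\beta)$, summing and using the assumption on $T$ gives $\sum\|e_t\|^2\le9nT$.

In (6) we have $r_t\le\alpha/\sqrt\beta\le1-a/2$. Young's convolution inequality therefore gives $\sum\|u_t\|^2\le36nT$. Also, in each coordinate,
$$|u_t-u_{t-1}|\le(1-r_t)|u_{t-1}|+a|e_t|\le|u_{t-1}|-|u_t|+2a|e_t|.$$
Hence $\sum\|u_t-u_{t-1}\|\le2a\sum\|e_t\|_1\le12anT$. Inequality (1) becomes
$$\frac{\lambda a}2\sum\mathbb EE_{t-1}\le F+24(G+\kappa)\lambda a^2nT+18L\lambda^2a^2nT.$$
Lemma 3 applies because $aT\ge(1-\beta)T\ge1$. With $\varepsilon\le G$ and Cauchy–Schwarz, it gives the claim. ∎

## APPENDIX C: PROOF OF THEOREM 3

We choose the gradients first and build the function afterwards, following the resisting-oracle method of Nemirovski & Yudin (1983). The main ingredient is a path on which arbitrary gradients can be interpolated by a difference of convex functions with small slopes.

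**Lemma 4** (A path of exposed points)**.** *Let $\eta_1,\dots,\eta_T>0$, $\tau_t=\sum_{j\le t}\eta_j$ and $J=1+\lceil\log_2T\rceil$. There are points $z_0,\dots,z_T$ and affine functions $\psi_0,\dots,\psi_T$ such that:*

*(i) $\|z_t-z_{t-1}\|_\infty\le\eta_t$, and at most $2J$ coordinates move during any two consecutive steps;*

*(ii) $\|\nabla\psi_t\|\le\sqrt{2J}$;*

*(iii) $\psi_s(z_s)-\psi_t(z_s)\ge|\tau_s-\tau_t|/5$ for all $s,t$.*

*The same holds in $\mathbb R^{2J}$ for any integer $J\ge1$ with $2^J\ge\tau_T/\min_t\eta_t$.*

*Proof.* For $0\le k<J$, a block of level $k$ is a set $\{i2^k+1,\dots,(i+1)2^k\}$ with $i\in\mathbb Z$. Assign orthonormal vectors $e_I$ to the blocks that meet $[1,T]$, and let $e_I=0$ for the other blocks. Put
$$z_t=\sum_{j=1}^t\eta_j\sum_{I\ni j}e_I.$$
Each step moves $J$ coordinates, which proves (i).

Let $I_k^+$ be the first level-$k$ block contained in $(t,\infty)$, and let $I_k^-$ be the last one contained in $(-\infty,t]$. Define
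$$\psi_t(z)=\Big\langle\sum_k\big(e_{I_k^-}-e_{I_k^+}\big),\,z-z_t\Big\rangle.$$
This satisfies (ii). We have $I_0^+=\{t+1\}$, and $I_{k+1}^+$ starts either where $I_k^+$ starts or just after it ends. The top block has length at least $T$, so the blocks $I_k^+$ cover $(t,T]$. Symmetrically, the blocks $I_k^-$ cover $[1,t]$.

If $s>t$, the coordinates $I_k^-$ agree at $z_s$ and $z_t$. Therefore
$$\psi_t(z_s)=-\sum_k\ \sum_{j\in I_k^+,\,j\le s}\eta_j\le-(\tau_s-\tau_t).$$
The case $s<t$ is symmetric. Since $\psi_s(z_s)=0$, (iii) follows.

For the last assertion, let $R_k=2^{k-1}\min_t\eta_t$ for $1\le k\le J$, and put
$$n_{t,k}=\big(\cos(\tau_t/R_k),\sin(\tau_t/R_k)\big),\qquad z_t=(R_kn_{t,k})_k,\qquad\psi_t(z)=\langle(n_{t,k})_k,z\rangle.$$
Properties (i) and (ii) are immediate. For $s\ne t$, let $D=|\tau_s-\tau_t|$. Some $k$ has $R_k\le D\le2R_k$, so
$$\psi_s(z_s)-\psi_t(z_s)=\sum_kR_k\big(1-\cos(D/R_k)\big)\ge\frac D2(1-\cos1)\ge\frac D5.\qquad∎$$

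**Step 1: steering the iterates.** Set
$$b=\frac a{120J^{3/2}},\qquad\omega_t=1-\prod_{j\le t}\beta_j,\qquad h_t=\frac{\lambda_tb}{b\sqrt{\omega_t}+\varepsilon}.$$
Apply Lemma 4 with $\eta_t=ah_t/2$. Since $b\le1$ and $1-\beta_1\le\omega_t\le1$, we have $\tau_T/\min\eta_t\le R$. The low-dimensional version of the lemma is thus available with $J=\lceil\log_2R\rceil$.

We claim that gradients with entries in $[-b,b]$ can make Algorithm 1 follow $z_0,\dots,z_T$ exactly. Consider one coordinate, and suppose inductively that $|d_{t-1}|\le ab/2$. Any entries in $[-b,b]$ give $s_t\le b^2\omega_t$.

The choice $g_t=b$ gives $d_t\ge ab/2$, hence a displacement of at most $-\eta_t$. The choice $g_t=-b$ gives a displacement of at least $\eta_t$. By continuity, some $g_t\in[-b,b]$ produces the prescribed displacement. For that choice, $|d_t|\le\eta_tH_t/\lambda_t\le ab/2$, which closes the induction.

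Let $v_{t-1}$ be the gradient used at step $t$, and set $v_T=0$. A coordinate that moves at neither step $t-1$ nor step $t$ has $d_{t-1}=d_t=0$, hence $g_t=0$. So each $v_t$ has at most $2J$ nonzero entries.

Add $J$ further coordinates $y$, started at $0$, whose gradient entries always equal $b$. Their iterates satisfy $\|y_t-y_{t-1}\|_\infty\le h_t$. Put $\theta_t=(y_t,z_t)$.

**Step 2: the function.** Define
$$\ell(y)=b\sum_iy_i,\qquad A_t(z)=-\ell(y_t)+\langle v_t,z-z_t\rangle,\qquad\Lambda=\frac{40bJ}a,$$
$$\Psi=\max_t\Lambda\psi_t,\qquad\Phi=\max\Big\{\ell+\max_t(\Lambda\psi_t+A_t),\ \Psi-1\Big\},\qquad f=\Phi-\Psi.$$
For $s\ne t$, let $D=2|\tau_s-\tau_t|/a>0$, which is the sum of the $h_j$ between the two times. Then
$$A_t(z_s)-A_s(z_s)=\ell(y_s-y_t)+\langle v_t,z_s-z_t\rangle\le bJD+2Jb\cdot\frac{aD}2\le2bJD.$$
By (iii), $\Lambda\big(\psi_s(z_s)-\psi_t(z_s)\big)\ge4bJD$. At $z_s$, both maxima over $t$ are therefore attained only at $t=s$.

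Since $\ell(y_s)+A_s(z_s)=0>-1$, we have $f=\ell+A_s$ near $\theta_s$. Thus $f(\theta_s)=0$ and $\nabla f(\theta_s)=(b\mathbf 1,v_s)$. By induction, Algorithm 1 run on $f$ from $\theta_0$ produces exactly $\theta_0,\dots,\theta_T$.

**Step 3: the constants.** Let $q$ and $p$ select gradients of active affine pieces of $\Phi$ and $\Psi$, and let $\bar g=q-p$. Then
$$\|p\|\le\Lambda\sqrt{2J}=\frac{\sqrt2}3,\qquad\|\bar g\|\le\frac{2\sqrt2}3+b\sqrt{3J}<1.$$
So $f$ is 1-Lipschitz, and (A1) and (A2) hold as stated. We have $f\ge-1$, with equality when $\ell(y)$ is sufficiently negative. Hence $F=1$.

On the open set $\{f>-1\}$, $f$ is the sum of $\ell(y)$ and a function of $z$. There, $\bar g$ and all Clarke subgradients have $y$-component $b\mathbf 1$, whose norm is $b\sqrt J=\delta$. The same is true of their convex combinations. As $f$ is 1-Lipschitz, it follows that
$$S(\theta)\ge\min\{\delta,\ f(\theta)-\min f\}\qquad\text{for all }\theta.$$
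This proves the remaining claims, and also the third consequence stated after the theorem. ∎

## APPENDIX D: PROOF OF THEOREM 4

We apply (A2) at many time lags and combine the inequalities with nonnegative weights, in the manner of Zames & Falb (1968). The weights are chosen so that the descent term gains a factor $\log^2T$ over the error from the kinks.

For an integer $J\ge1$, let $M=2^J$ and
$$K(l)=\sum_{k=1}^Jk\,2^{-k}\big(1-|l|2^{-k}\big)_+\qquad(l\in\mathbb Z).$$
This kernel is nonincreasing in $|l|$ and vanishes for $|l|\ge M$. It satisfies $K(0)\le2$ and $\sum_lK(l)\le J^2$.

**Lemma 5** (Multiscale inequality)**.** *Let $(v_t)$ and $(q_t)$ be finitely supported sequences in $\mathbb R^n$. Define*
$$V_t=\sum_{l\ge1}K(l)v_{t+1-l},\qquad V_t^+=\sum_{l\ge1}K(l)v_{t+l},\qquad\bar v_t^{(k)}=2^{-k}\sum_{l=1}^{2^k}v_{t+l}.$$
*For an absolute constant $C_0$,*
$$\frac{J^2}8\sum_t\|\bar v_t^{(J)}\|^2\le\sum_t\big[\langle v_{t+1},V_t\rangle+\langle q_t,V_t-V_t^+\rangle\big]+C_0\sum_t\big(\|v_t\|^2+\|q_t\|^2\big).$$

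*Proof.* Let $W=\sum_{s,t}K(s-t)\langle v_s,v_t\rangle$. Expanding squares gives $W=\sum_kk\sum_t\|\bar v_t^{(k)}\|^2$. The sequence $\bar v^{(J)}$ is an average of shifts of each $\bar v^{(k)}$. Hence
$$W\ge\frac{J^2}2\sum_t\|\bar v_t^{(J)}\|^2,\qquad\sum_t\langle v_{t+1},V_t\rangle=\frac W2-\frac{K(0)}2\sum_t\|v_t\|^2.\tag{7}$$

For $0<|\omega|\le\pi$, the map $v\mapsto V-V^+$ has a Fourier multiplier of modulus
$$\mu(\omega)=2\Big|\sum_{l\ge1}K(l)\sin\big((l-\tfrac12)\omega\big)\Big|.$$
Bound the contribution of each $k$ in two ways. One uses $|\sin x|\le|x|$. The other uses Abel summation, since partial sums of the sines are at most $\pi/|\omega|$ in absolute value. This gives
$$\mu(\omega)\le2\pi\sum_{k=1}^Jk\min\big\{2^k|\omega|,\,(2^k|\omega|)^{-1}\big\}\le8\pi(j+1),$$
where $j$ is the number of $k\in[1,J]$ with $2^k|\omega|\le1$. On the other hand,
$$\widehat K(\omega)=\sum_{k=1}^Jk\Big(\frac{\sin(2^k\omega/2)}{2^k\sin(\omega/2)}\Big)^2\ge\frac4{\pi^2}\sum_{k\le j}k\ge\frac{2j^2}{\pi^2}.$$
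Thus $\mu^2\le C_1(1+\widehat K)$ for an absolute constant $C_1$. By Parseval's identity, $\sum_t\|V_t-V_t^+\|^2\le C_1(W+\sum_t\|v_t\|^2)$. Young's inequality then gives
$$\sum_t\langle q_t,V_t-V_t^+\rangle\ge-\frac14\Big(W+\sum_t\|v_t\|^2\Big)-C_1\sum_t\|q_t\|^2.$$
Combining this with (7) proves the lemma. ∎

From now on, $C$ and all implied constants depend only on the parameters listed in Theorem 4. Since $S\le G$, we may assume $T\ge256$. Take $J=\lfloor\frac18\log_2T\rfloor$ and $N=3T$, so that $\frac12T^{1/8}\le M\le T^{1/8}$. Note that $\|d_t\|\le G$, $\varepsilon\le H_t\le G+\varepsilon$ and $\|\Delta_t\|\le C/\sqrt t$.

**Step 1: summing over lags.** For this proof only, set $\theta_t=\theta_0$ for $t<0$ and $\theta_t=\theta_N$ for $t>N$. For $m\ge1$ let $w_m=K(m)-K(m+1)\ge0$. Then $\sum w_m\le2$ and $\sum mw_m\le J^2$. Define
$$U_t=\sum_mw_m(\theta_t-\theta_{t-m})=\sum_{l\ge1}K(l)\Delta_{t+1-l},\qquad U_t^+=\sum_mw_m(\theta_{t+m}-\theta_t)=\sum_{l\ge1}K(l)\Delta_{t+l}.$$
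Apply (A2) to $(\theta_t,\theta_{t-m})$, multiply by $w_m$, and sum over $t\in\mathbb Z$ and $m\ge1$. Since $\sum_t[f(\theta_t)-f(\theta_{t-m})]\ge-mF$, we obtain
$$-J^2F\le\sum_t\big[\langle\bar g(\theta_t),U_t\rangle+\langle p(\theta_t),U_t-U_t^+\rangle\big]+LM^2\sum_t\|\Delta_t\|^2.$$
The last term is $O(M^2\log T)=O(\sqrt T)$. We have $\|U_t\|,\|U_t^+\|\le CJ^2$, and only $O(M)$ indices outside $[1,N-1]$ contribute. Removing them costs $O(\sqrt T)$. For the remaining indices, $U_t$ is determined by the first $t$ steps. In expectation we may therefore replace $\bar g(\theta_t)$ by $g_{t+1}$.

**Step 2: passing to the first moment.** We have
$$g_t=d_t+\nu_t(d_t-d_{t-1}),\qquad\nu_t=\alpha_t/(1-\alpha_t),\tag{8}$$
and $\nu_t$ is bounded and monot/>one. Moreover $U_t-U_{t-1}=\sum_mw_m(\Delta_t-\Delta_{t-m})$, so $\sum_t\|U_t-U_{t-1}\|\le4\sum_t\|\Delta_t\|=O(\sqrt T)$. Summation by parts shows that replacing $g_{t+1}$ by $d_{t+1}$ costs $O(J^2+\sqrt T)$. Hence
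$$-C\sqrt T\le\mathbb E\sum_{t=1}^{N-1}\big[\langle d_{t+1},U_t\rangle+\langle p(\theta_t),U_t-U_t^+\rangle\big].\tag{9}$$

**Step 3: absorbing the preconditioner.** Let $Q_t=\operatorname{diag}(\lambda_t/H_t)^{1/2}$, whose entries are of order $t^{-1/4}$. In each coordinate, $|H_t-H_{t-1}|\le|s_t-s_{t-1}|^{1/2}\le G/\sqrt t$. Thus $\|Q_t-Q_{t-1}\|\le Ct^{-3/4}$ in operator norm for $t\ge2$.

Put $v_t=Q_td_t$ for $1\le t\le N$ and $q_t=Q_{t+1}p(\theta_t)$ for $1\le t<N$, and extend both by zero. Then $\Delta_t=-Q_tv_t$ for $1\le t\le N$, and $\sum_t(\|v_t\|^2+\|q_t\|^2)=O(\sqrt T)$. Since the kernel has width $M$ and mass at most $J^2$,
$$\sum_{t=1}^{N-1}\big(\|U_t+Q_{t+1}V_t\|+\|U_t^++Q_{t+1}V_t^+\|\big)\le CJ^2M\sum_{t=2}^N\|Q_t-Q_{t-1}\|=O(J^2T^{3/8})=O(\sqrt T).$$
Inequality (9) therefore gives
$$\mathbb E\sum_t\big[\langle v_{t+1},V_t\rangle+\langle q_t,V_t-V_t^+\rangle\big]\le C\sqrt T.$$
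By Lemma 5,
$$\mathbb E\sum_t\|\bar v_t^{(J)}\|^2\le C\sqrt T/J^2.\tag{10}$$

**Step 4: stationarity.** Fix $t\in[T,2T)$ and consider the window $t<j\le t+M$. The following four estimates hold.

- By the bounds on $Q_j$, the average of the $d_j$ has norm at most $CT^{1/4}\|\bar v_t^{(J)}\|+CM/\sqrt T$.
- By (8) and summation by parts, the average of the $g_j$ differs from that of the $d_j$ by at most $C/M$.
- The average of the $\bar g(\theta_{j-1})$ differs from that of the $g_j$ by at most $G/\sqrt M$ in expected norm.
- Every $\theta_{j-1}$ lies within $CM/\sqrt T$ of $\theta_t$.

Together they give
$$\mathbb ES(\theta_t)\le CT^{1/4}\,\mathbb E\|\bar v_t^{(J)}\|+CM/\sqrt T+C/\sqrt M.$$
Average over $t$, and apply (10) and Cauchy–Schwarz. This yields $\mathcal S_T\le C/J+CT^{-1/16}=O(1/\log T)$. ∎
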